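\documentclass[a4paper,12pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Leverage Conditions for Unimodality of the Marginal Posterior in Bayesian Student-$t$ Linear Regression Modeling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Student-$t$ linear regression model, an unresolved conflict between observations can split the posterior distribution into several modes. This study asks which designs exclude such a split, whatever the responses are. We consider the marginal posterior of the coefficients under the prior $1/\sigma$, with $n$ observations and $\gamma$ degrees of freedom. It is unimodal for all designs and responses if and only if $\gamma\ge n$. For smaller $\gamma$ and designs with small individual leverages, we establish an asymptotically sharp condition: every group of about $n/(\gamma+1)$ observations must have leverage below $1/2$. In large samples, the critical value of $\gamma$ is $1$ for the location model, $5.27$ for an equally spaced covariate, and $7.06$ for normal covariates.

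\medskip\noindent
\textit{Keywords}: Outlier, Hat matrix, Unimodality, Credible region, Bayesian modeling
\end{abstract}

\section{Introduction}

Regression analyses are often protected against outliers by giving the errors a $t$-distribution (Lange et al., 1989). This protection has a cost. With normal errors and the usual noninformative prior, the highest posterior density (HPD) regions of the coefficients are ellipsoids for all data. With Student-$t$ errors, the posterior can hesitate between accepting and rejecting some observations, and an HPD region can consist of separate pieces.

The theory of conflicting information, formalized by Dawid (1973), describes the posterior once the conflict has become extreme. Andrade and O'Hagan (2011) treated the location-scale model. Gagnon and Hayashi (2023) proved, under conditions on the sample size, that the regression model with $\gamma$ degrees of freedom (DoFs) partially rejects up to about $n/(\gamma+1)$ diverging outliers. Hayashi (2020) connected conflict with the hat matrix. By comparing the speeds of the ordinary least squares (OLS) residuals, that study proposed that the leverage of an outlier should be less than $1/2$. This threshold was derived from OLS, and it plays no role in the limit theorem of Gagnon and Hayashi (2023). It is natural to ask whether it marks a change in the Student-$t$ posterior itself.

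Earlier results on the number of modes concern the likelihood. Copas (1975) proved that the Cauchy location-scale likelihood is unimodal, and Kent and Tyler (1991) covered $\gamma\ge1$ and multivariate observations. In regression, there can be several maxima (Gabrielsen, 1982; see also Crisp, 1994). Montanari and Saeed (2026) studied the local minima of nonconvex regression losses for randomly generated data. Results of this type do not determine the shape of the marginal posterior, in which the scale is integrated out. For instance, with two distinct observations and $1<\gamma<2$, the location-scale likelihood has one maximum, whereas the marginal posterior of the location has a peak at each observation (Lemma 1). Laplace's approximation does not close this gap. However large $n$ is, there are responses for which the conditional posterior of the scale remains diffuse. We know of no earlier condition for the marginal posterior to be unimodal for all responses in large samples, even in the location model.

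This study shows that the threshold $1/2$ governs this property. The leverage must be that of a group, and the size of the group is essentially the number of outliers that the model can reject. Below the threshold, all HPD regions are convex for all responses. Above it, some are disconnected. Both statements require a margin from $1/2$ and a smallness condition, which holds for fixed $\gamma$ whenever the largest leverage tends to zero. No assumption is made about how the responses were generated.

Section 2 studies the marginal posterior along a line. Section 3 gives the conditions for unimodality and evaluates them for three designs, and Section 4 concludes. Appendix A states the known inequalities that we use.

\section{Conflicting Information and the Marginal Posterior in the Student-$t$ Linear Regression Model}

Let $X$ be a fixed $n\times p$ matrix of rank $p<n$ with rows $x_i^T$, and let $\gamma>0$ be given.

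\medskip\noindent\textbf{Model}
\begin{equation}
\left\{
\begin{array}{l}
y_i\mid\beta,\sigma\sim t_\gamma(x_i^T\beta,\sigma)\quad\text{independently}\quad(i=1,\dots,n),\\
\pi(\beta,\sigma)\propto1/\sigma .
\end{array}\right.
\end{equation}
Put $\nu=\gamma+1$. For a number $t$ and a vector $x$ of any length, define
\[
\psi(t)=\frac{t}{1+t^2/\nu},\qquad
\Pi(x)=\prod_i\Big(1+\frac{x_i^2}{\nu}\Big)^{-\nu/2},\qquad
Q(x)=\sum_i x_i\psi(x_i).
\]
The substitution $w=\sqrt{\nu/\gamma}\,/\sigma$ gives
\begin{equation}\label{M}
\pi(\beta\mid X,y)\propto M(y-X\beta),\qquad
M(r)=\int_0^\infty w^{n-1}\Pi(wr)\,dw .
\end{equation}
We call the model \emph{always unimodal} if, for every $y\in\R^n$, the function $M(y-X\beta)$ is quasi-concave in $\beta$, that is, all its upper level sets are convex. These sets are the HPD regions whenever the posterior is proper, which is the case for almost every $y$ (Fern\'andez and Steel, 1999).

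Let $H=X(X^TX)^{-1}X^T$ be the hat matrix, $V$ the column space of $X$, and $h=\max_i h_{ii}$. Every unit vector $d\in V$ satisfies $d_i^2\le h$. The \emph{leverage of a group} $L\subset\{1,\dots,n\}$ is the largest eigenvalue $\lambda_L$ of the submatrix $H_{LL}$. Equivalently, it is the maximum of $\|d_L\|^2$ over unit vectors $d\in V$. For real $m>0$, define
\begin{equation}\label{lambda}
\lambda(m)=\max\Big\{\sum_i u_id_i^2:\ d\in V,\ \|d\|=1,\ u\in[0,1]^n,\ \sum_iu_i\le m\Big\}.
\end{equation}
For an integer $l\le n$, $\lambda(l)$ is the largest leverage of a group of size $l$. In particular, $\lambda(1)=h$. In general, $\lambda(m)\le mh$.

The inequalities $t/(1+t)\le\log(1+t)\le t$ give
\begin{equation}\label{elem}
\sum_i\psi(x_i)^2\le Q(x)\le-2\log\Pi(x)\le\|x\|^2 .
\end{equation}
By concavity, $\log(1+t)\ge(t/t_0)\log(1+t_0)$ for $0\le t\le t_0$. Taking $t=x_i^2/\nu$ and $t_0=\|x\|^2/s$ with $s>0$, we obtain
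\begin{equation}\label{conc}
\Pi(x)\le\big(1+\|x\|^2/s\big)^{-s/2}\qquad\text{if}\quad s\max_i x_i^2\le\nu\|x\|^2 .
\end{equation}
Let $\|r\|_0$ denote the number of nonzero elements of $r$.

\begin{lemma}
\textup{(i)} The function $M:\R^n\to(0,\infty]$ is continuous and homogeneous of degree $-n$. It is finite exactly where $\nu\|r\|_0>n$, and it is twice continuously differentiable near every $r$ with $\nu\|r\|_0>n+2$.

\textup{(ii)} Let $L$ be the support of $y$ and $K$ its complement. If $\kappa=n+1-\nu|L|$ lies in $(0,1)$, there are $c,C>0$ such that, for $r$ near $y$,
\begin{equation}\label{cusp}
M(r)\le M(y)+C\|r_L-y_L\|-c\|r_K\|^{1-\kappa}.
\end{equation}
\end{lemma}

\begin{proof}
(i) Homogeneity follows by rescaling $w$. The integrand in \eqref{M} has order $w^{n-1-\nu\|r\|_0}$ at infinity, and this upper bound is uniform near $r$. Continuity follows from dominated convergence where $M$ is finite and from Fatou's lemma elsewhere. Because $\psi$ and $\psi'$ are bounded, each of the first two differentiations in $r$ multiplies the bound by $O(w)$.

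(ii) If $|r_i|\ge(1-t)|y_i|$ on $L$, then $M(r_L,0)\le(1-t)^{-n}M(y)$. Hence, $M(r_L,0)\le M(y)+C\|r_L-y_L\|$. For $w\ge1/\|r_K\|$, \eqref{conc} with $s=\nu$ bounds $1-\Pi(wr_K)$ away from zero. Thus, $M(r_L,0)-M(r)$ is at least a positive constant times $\int_{1/\|r_K\|}^\infty w^{\kappa-2}dw$.
\end{proof}

Next, fix $r$ with $\nu\|r\|_0>n+2$ and a unit vector $d$, and put $f(\tau)=M(r-\tau d)$. We use the following functions of $w$:
\begin{gather*}
u_i=\frac{w^2r_i^2}{\nu+w^2r_i^2},\qquad\psi_i=\psi(wr_i),\qquad\rho=w^{n+1}\Pi(wr),\qquad G=-\log\rho,\\
A=\sum_id_i\psi_i,\qquad a=\sum_id_i^2(1-u_i),\qquad D=\sum_id_i^2(1-u_i)(1-2u_i).
\end{gather*}
A dot denotes differentiation in $v=\log w$. Unless limits are shown, integrals in $v$ are over $\R$ and integrals in $w$ are over $(0,\infty)$. Direct calculation gives
\begin{equation}\label{dots}
\begin{split}
&\dot u_i=2u_i(1-u_i),\qquad\dot\psi_i=(1-2u_i)\psi_i,\\
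&\dot G=\nu\sum_iu_i-(n+1),\qquad\ddot G=2\sum_i\psi_i^2,\qquad|\dddot G|\le2\ddot G .
\end{split}
\end{equation}

\begin{lemma}
The function $\Gamma=\dot G-A^2/a$ is nondecreasing in $w$, and
\begin{equation}\label{der}
f'(0)=\int A\rho\,dv,\qquad-f''(0)=\int(D-A^2)\rho\,dw=\int a\Gamma\rho\,dw .
\end{equation}
\end{lemma}

\begin{proof}
The first two equalities follow by differentiating \eqref{M}, because $\psi'(wr_i)=(1-u_i)(1-2u_i)$. The derivative of $wa$ with respect to $w$ is $D$, and $wa\rho$ vanishes at $0$ and $\infty$. Integration by parts therefore gives $\int D\rho\,dw=\int a\dot G\rho\,dw$. Finally,
\[
\Gamma+n+1=\min_{b\in\R}\ \sum_i\frac{w^2}{1+w^2r_i^2/\nu}\,(r_i-bd_i)^2 ,
\]
and each weight in this sum increases with $w$.
\end{proof}

The next lemma excludes a valley between two modes.

\begin{lemma}
For every $\delta>0$, there is $\varepsilon_0(\delta)>0$ with the following property, for all $n$ and $\gamma$. Let $d$ be a unit vector with $\max_id_i^2\le\varepsilon_0(\delta)\,\nu$ and
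\begin{equation}\label{half}
\sum_it_id_i^2\le\frac12-\delta\qquad\text{for all }t\in[0,1]^n\text{ with }\nu\sum_it_i\le n+1 .
\end{equation}
If $\nu\|r\|_0>n+2$ and $f'(0)=0$, then $f''(0)<0$.
\end{lemma}

\begin{proof}
Suppose otherwise. Then there is a sequence of quadruples $(n,\nu,d,r)$ satisfying \eqref{half} and $\nu\|r\|_0>n+2$, for which
\begin{equation}\label{contra}
\varepsilon:=\max_i\frac{d_i^2}{\nu}\to0,\qquad\int A\rho\,dv=0,\qquad T:=\int(D-A^2)\rho\,dw\le0 .
\end{equation}
We omit the index of the sequence and pass to subsequences when necessary. Taking $t_i=1/\nu$ in \eqref{half} shows that $\nu>2$.

The function $G$ is strictly convex in $v$ and attains its minimum. Multiplying $r$ or $\rho$ by a positive constant preserves \eqref{contra}, so we may assume $G=\dot G=0$ at $v=0$. Let $2J$ be the value of $\ddot G$ there. Integrating the last inequality of \eqref{dots} gives
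\begin{gather}
2Je^{-2|v|}\le\ddot G\le2Je^{2|v|},\quad|\dot G|\ge J(1-e^{-2|v|}),\quad G\ge J(|v|-\tfrac12),\label{low}\\
\ddot G\le2J+2|\dot G|,\qquad|\dot G|\le2J|v|+2G.\label{up}
\end{gather}
The number $J$ measures how precisely the residuals determine the scale. We distinguish three cases according to its limit.

\medskip\noindent\emph{Case 1: $J\to\infty$.}
Let $E$ and $\Var$ refer to the probability measure proportional to $\rho\,dw=e^{v-G}dv$. The Brascamp--Lieb inequality (A3), \eqref{dots}, and the Cauchy--Schwarz inequality give
\[
\Var(A)\le E\big(\dot A^2/\ddot G\big)\le\frac12E\sum_id_i^2(1-2u_i)^2\le\frac12 .
\]
Because $2D=\sum_id_i^2\{(1-2u_i)+(1-2u_i)^2\}$, it follows that
\[
E(D-A^2)\ge\frac12-\sum_id_i^2Eu_i-(EA)^2 .
\]
We have $E\dot G=1$, so $\nu\sum_iEu_i=n+2$. Reducing the numbers $Eu_i$ by a total of $1/\nu$ and applying \eqref{half} gives $\sum_id_i^2Eu_i\le\frac12-\delta+\varepsilon$. Moreover, $E(A/w)=0$ by \eqref{contra}, and therefore
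\[
(EA)^2\le\Var(A)\,\frac{\Var(1/w)}{\{E(1/w)\}^2}
\le\frac12\left\{\frac{\int e^v\rho\,dv\int e^{-v}\rho\,dv}{(\int\rho\,dv)^2}-1\right\}.
\]
For fixed $t>0$, \eqref{low} shows that $|\dot G|\to\infty$ uniformly on $|v|\ge t$. As $\rho$ decreases away from $v=0$, this gives $\int_{|v|>t}e^{|v|}\rho\,dv=o(\int_{-t}^t\rho\,dv)$. Since $t$ is arbitrary, the expression in braces tends to zero. Thus, $T>0$ eventually, which contradicts \eqref{contra}.

\medskip
In the other two cases, $J$ is bounded. Put $L=\{i:r_i^2>\nu\}$, let $K$ be its complement, and put $g_i=\nu/r_i$ for $i\in L$. Because $\psi(t)=\psi(\nu/t)$, we have $\psi_i=\psi(g_i/w)$ on $L$. Because $|\psi(t)|\ge|t|/2$ for $t^2\le\nu$,
\begin{equation}\label{size}
\|r_K\|^2+\|g\|^2\le4J .
\end{equation}
A subscript $K$ or $L$ on $A$, $a$, or $D$ restricts the sum to that set. The bound $|\psi(t)-t|\le t^2/\sqrt\nu$ and the definition of $u_i$ give
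\begin{equation}\label{lin}
\begin{aligned}
&|A_K-w\,d_K^Tr_K|\le\sqrt\varepsilon\,w^2\|r_K\|^2,&&0\le\|d_K\|^2-a_K\le\varepsilon w^2\|r_K\|^2,\\
&|A_L-d_L^Tg/w|\le\sqrt\varepsilon\,\|g\|^2/w^2,&&|D_L|\le a_L\le\varepsilon\|g\|^2/w^2 .
\end{aligned}
\end{equation}
At $w=1$, we have $\nu\sum_iu_i=n+1$, so $a\ge\frac12+\delta$ there by \eqref{half}. Thus, we may assume
\begin{equation}\label{a0}
\|d_K\|^2\to a_0>\tfrac12,\qquad\|d_L\|^2\le\tfrac12 .
\end{equation}

\noindent\emph{Case 2: $J$ has a finite positive limit.}
By \eqref{dots}, \eqref{low}, and the Arzel\`a--Ascoli theorem, we may assume that $G$ and its first two derivatives converge locally uniformly. Call the limit $G_*$, and put $\rho_*=e^{-G_*}$. By \eqref{size} and \eqref{lin}, we may also assume that, for some constants $\xi$ and $\zeta$,
\[
a\to a_0,\qquad A_K\to\sqrt{a_0}\,\xi w,\qquad A_L\to-\sqrt{a_0}\,\zeta/w .
\]
The Cauchy--Schwarz inequality on $K$ and on $L$, together with \eqref{a0}, gives
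\begin{equation}\label{curv}
\ddot G_*\ge2\xi^2w^2+4a_0\zeta^2/w^2 .
\end{equation}
By \eqref{low}, \eqref{up}, and $A^2\le\ddot G$, there are $c,C>0$ such that
\begin{equation}\label{env}
(1+A^2+|\dot G|+\ddot G)\rho\le Ce^{-c|v|}
\end{equation}
along the sequence. Put $P=\xi w-\zeta/w$. Dominated convergence gives $\int P\rho_*dv=0$. Hence, either $\xi=\zeta=0$ or $\xi\zeta>0$. We claim that
\begin{equation}\label{claim}
\int w(\dot G_*-P^2)\rho_*\,dv\in(0,\infty].
\end{equation}
This claim is a strict local form of the theorem of Yu (2017) that a normal variance-mean mixture inherits unimodality from its mixing density. We prove it directly.

If $\xi=\zeta=0$, the integral equals $\int(w-1)\dot G_*\rho_*dv$, whose integrand is positive for $v\ne0$. Otherwise, we may assume $\xi,\zeta>0$ after changing the sign of $d$. Define
\[
B=\xi w+\zeta/w,\qquad\Theta=\dot G_*-PB,\qquad\mu=e^{B^2/2}\int_B^\infty e^{-t^2/2}dt .
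\]
By \eqref{curv}, $\dot\Theta\ge(4a_0-2)\zeta^2/w^2>0$ and $|PB|\le\ddot G_*$. The function $\mu$ is bounded, and $\dot B=P$ gives $\dot\mu=P(B\mu-1)$. Thus, the derivative of $\mu\rho_*$ is $-P\rho_*-\mu\Theta\rho_*$, and integration yields $\int\mu\Theta\rho_*dv=0$. Therefore, $\Theta$ changes sign exactly once, from negative to positive. By (A4) and $|P|<B$,
\[
\frac{d}{dv}\log\frac w\mu=1+P\Big(\frac1\mu-B\Big)>0 .
\]
If $c_0$ is the value of $w/\mu$ at the zero of $\Theta$, then
\[
\int w\Theta\rho_*dv=\int\Big(\frac w\mu-c_0\Big)\mu\Theta\rho_*dv>0 .
\]
Because $w(\dot G_*-P^2)=w\Theta+2\zeta P$, this proves \eqref{claim}.

Choose $v_1$ so that the integral in \eqref{claim}, restricted to $v\le v_1$, is positive. By \eqref{env} and dominated convergence, $\int_{-\infty}^{v_1}wa\Gamma\rho\,dv>0$ eventually. Then $\Gamma$ is positive somewhere below $v_1$, and by Lemma 2 it is positive everywhere above $v_1$. Hence, $T>0$, which is again a contradiction.

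\medskip\noindent\emph{Case 3: $J\to0$.}
Put $\kappa=n+1-\nu|L|$. At $w=1$, the equation $\dot G=0$ reads $\kappa=\nu\sum_Ku_i-\nu\sum_L(1-u_i)$. Thus, $|\kappa|\le4J\to0$ by \eqref{size}, and we may assume $|\kappa|\le\frac12$. In particular, $L$ is nonempty, and $r_K\ne0$ because $\nu\|r\|_0>n+2$.

Keeping $K$ and $L$, rescale $r$ so that $\|r_K\|=1$. The rescaled vector $g$ has norm $\eta\le4J\to0$, and \eqref{contra} and \eqref{lin} still hold. After removing a constant factor,
\[
\rho=w^\kappa\,\Pi_K\Pi_L,\qquad\Pi_K=\Pi(wr_K),\qquad\Pi_L=\Pi(g/w).
\]
Write $Q_K=Q(wr_K)$ and $Q_L=Q(g/w)$. From \eqref{elem}, and from \eqref{conc} with $s=2$,
\begin{equation}\label{blocks}
\begin{split}
&e^{-w^2/2}\le\Pi_K\le(1+w^2/2)^{-1},\qquad|A_K|\le w,\\
&A_K^2\Pi_K\le1,\qquad|A_K|\Pi_K\le\min(w,2/w).
\end{split}
\end{equation}
The same bounds hold for $L$ with $w$ replaced by $\eta/w$. Together with \eqref{lin}, they give
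\[
\big|(D-A^2)\Pi_K\Pi_L-(D_K-A_K^2)\Pi_K\big|\le C\min(1,\eta^2/w^2)+2\eta\,\Pi_K .
\]
The integral of the right-hand side against $w^\kappa dw$ is $O(\sqrt\eta)$. Integrating by parts on the block $K$, as in Lemma 2, we obtain
\begin{equation}\label{flat}
0\ge T=\int(a_KQ_K-A_K^2)w^\kappa\Pi_K\,dw-\kappa\int a_Kw^\kappa\Pi_K\,dw+O(\sqrt\eta).
\end{equation}
The first integrand is nonnegative by the Cauchy--Schwarz inequality. The second integral lies between two positive constants by \eqref{lin}, \eqref{a0}, and \eqref{blocks}. Hence, the first integral tends to zero and $\kappa\ge-C\sqrt\eta$. The latter bound implies
\begin{equation}\label{eta}
\limsup\eta^\kappa\le1 .
\end{equation}

We now compare the contributions of $K$ and $L$ to $\int A\rho\,dv$. We may assume that $d_K^Tr_K\to\sqrt{a_0}\,\xi$ for some $\xi$. Since the first integral in \eqref{flat} tends to zero, \eqref{lin} shows that $Q_K\to\xi^2w^2$ in $L^1$ on compact subsets of $(0,\infty)$. The bounds $w^2/(1+w^2/2)\le Q_K\le w^2$ force $\xi^2=1$. As $-\log\Pi_K=\int_0^wQ_K(t)\,dt/t$, we obtain $\Pi_K\to e^{-w^2/2}$. Also, $\Pi_L\to1$ for each $w$. Dominated convergence, justified by \eqref{blocks}, gives
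\begin{equation}\label{pullK}
\Big|\int A_K\rho\,dv\Big|\to\sqrt{a_0}\int e^{-w^2/2}dw=\sqrt{\frac{\pi a_0}2}>\frac{\sqrt\pi}2 .
\end{equation}
For $L$, use the variable $x=\eta/w$. We may assume $d_L^Tg/\eta\to b$, so that $A_L\to bx$. By \eqref{elem} and \eqref{a0}, $Q_L\ge2A_L^2$. Since $-\log\Pi_L=\int_0^xQ_L(t)\,dt/t$, it follows that $\limsup\Pi_L\le e^{-b^2x^2}$. Using \eqref{eta} and the reverse Fatou lemma, with the domination in \eqref{blocks}, we obtain
\begin{equation}\label{pullL}
\begin{split}
\limsup\Big|\int A_L\rho\,dv\Big|
&\le\limsup\ \eta^\kappa\int_0^\infty|A_L|\,\Pi_L\,x^{-\kappa}\frac{dx}x\\
&\le\int_0^\infty|b|e^{-b^2x^2}dx\le\frac{\sqrt\pi}2 .
\end{split}
\end{equation}
Equations \eqref{pullK} and \eqref{pullL} contradict $\int A\rho\,dv=0$.
\end{proof}

\section{Conditions for Unimodality in the Student-$t$ Linear Regression Model}

We first determine when no condition on the design is necessary.

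\begin{theorem}[Unimodality for arbitrary designs]
The model is always unimodal for every design with $n$ rows if and only if $\gamma\ge n$. In that case, $\|r\|_*=M(r)^{-1/n}$ is a norm on $\R^n$, and $\pi(\beta\mid X,y)\propto\|y-X\beta\|_*^{-n}$.
\end{theorem}

\begin{proof}
Let $\gamma\ge n$. We express $M$ as a density at the origin and apply Ball's (1988) extension of Busemann's theorem on central sections.

On the cone $\{(t,x)\in\R\times\R^n:t>\|x\|\}$, consider the probability density proportional to $(t^2-\|x\|^2)^{(\gamma-n)/2}e^{-t}$. It is log-concave, because $(t^2-\|x\|^2)^{1/2}$ is concave on the cone. By (A1), its $x$-component $W$ has a positive log-concave density, which is invariant under orthogonal transformations. For $\|\theta\|<1$, a Lorentz transformation takes $t-\theta^Tx$ to $(1-\|\theta\|^2)^{1/2}t$. Scaling then gives $E\exp(\theta^TW)=(1-\|\theta\|^2)^{-\nu/2}$. Hence, the characteristic function of $W$ is $(1+\|\theta\|^2)^{-\nu/2}$.

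Let $W_1,\dots,W_n$ be independent copies of $W$, and put $Z_r=\sum_ir_iW_i$. For $r\ne0$, Fourier inversion in polar coordinates shows that $Z_r$ has a continuous density whose value at the origin is $cM(r)$, where $c$ does not depend on $r$.

Let $r$ and $d$ be linearly independent. By (A1), $(Z_r,Z_d)$ has a positive log-concave density $q$. Such a density is continuous and decays exponentially. It is also unchanged when the same orthogonal transformation is applied to both arguments. Evaluating the density of $Z_r-\tau Z_d$ at the origin gives, for any fixed unit vector $z$,
\[
cM(r-\tau d)=\int_{\R^n}q(\tau x,x)\,dx=c'\int_0^\infty t^{n-1}q(t\tau z,tz)\,dt .
\]
Apply (A2) to the even log-concave function $(t_1,t_2)\mapsto q(t_1z,t_2z)$. It follows that $M(r-\tau d)^{-1/n}$ is convex in $\tau$. By continuity, $M^{-1/n}$ is convex on every line. It is also even, homogeneous of degree one, and positive away from the origin, so it is a norm.

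Conversely, let $\gamma<n$. If $\nu\le n$, then $M$ is infinite on the coordinate axes and finite at $(1,\dots,1)$, which lies in their convex hull. If $n<\nu<n+1$, then $M(1-\tau,\tau,0,\dots,0)$ has equal values at $\tau=0$ and $\tau=1$, and by \eqref{cusp} it has a smaller value for small $\tau>0$. In both cases, $M$ fails to be quasi-concave on some line $y-\tau d$. Taking $X=d$ completes the proof.
\end{proof}

Hayashi's (2020) condition for rejecting one outlier is $\gamma<n-p-1$. Thus, every choice of DoFs that meets that condition requires some restriction on the design. The next two theorems identify the restriction. Their constants do not depend on $n$, $p$, or $\gamma$.

\begin{theorem}[Unimodality for group leverage below $1/2$]
Let $n\ge4$ and $\delta>0$, and let $\varepsilon_0(\delta)$ be the constant of Lemma 3. Suppose that

\smallskip
\textup{(2a)} $\displaystyle\lambda\Big(\frac{n+1}{\gamma+1}\Big)\le\frac12-\delta$,

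\smallskip
\textup{(2b)} $\displaystyle\frac h{\gamma+1}\le\varepsilon_0(\delta)$.

\smallskip\noindent
Then the model is always unimodal. Moreover, for every $y$, the function $M(y-X\beta)$ has exactly one local maximizer, at which its value may be infinite.
\end{theorem}

\begin{proof}
Every unit vector $d\in V$ satisfies the assumptions of Lemma 3. As noted there, $\nu>2$, so $\nu(n-1)>n+2$.

For a dense set of vectors $r$, no point of the line $r-\tau d$ has more than one zero element. For such $r$, the function $f(\tau)=M(r-\tau d)$ is twice continuously differentiable, and $f''<0$ wherever $f'=0$ by Lemma 3. Thus, $f$ has no local minimum and is quasi-concave. Quasi-concavity is preserved by pointwise limits, so Lemma 1(i) extends it to every $r$. This proves the first statement.

Next, $\nu\|d\|_0>n+2$. Otherwise, taking $t_i=(n+1)/(n+2)$ on the support of $d$ and $t_i=0$ elsewhere would violate \eqref{half}. Hence, for any $r$, Lemma 3 applies at all but finitely many points of the line, and $f$ is not constant on any interval. If there were two local maximizers, quasi-concavity would make $M(y-X\beta)$ constant on a segment starting at the lower one. Thus, there is at most one. Finally, $M$ is finite on the unit sphere of $V$, so continuity and homogeneity give $M(y-X\beta)\to0$ as $\|\beta\|\to\infty$. Therefore, a maximizer exists.
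\end{proof}

\begin{theorem}[Multimodality for group leverage above $1/2$]
Let $0<\delta\le\frac14$, let $L$ be a group of $l$ observations, and put $\kappa=n+1-l(\gamma+1)$. Suppose that

\smallskip
\textup{(3a)} $\kappa>0$ and $\frac12+\delta\le\lambda_L\le1-\delta$,

\smallskip
\textup{(3b)} $\displaystyle\frac{(\kappa+2)h}{\gamma+1}\le\frac{\delta^4}{25}$.

\smallskip\noindent
Then, for every $y$ in a nonempty open set, some upper level set of $M(y-X\beta)$ is disconnected.
\end{theorem}

\begin{proof}
Let $K$ be the complement of $L$, and put $s=\kappa+2$. By (3a), every $z\in V$ satisfies
\begin{equation}\label{z}
\|z_L\|^2\le\|z_K\|^2/\delta,\qquad z_i^2\le h\|z_K\|^2/\delta\quad(i=1,\dots,n).
\end{equation}
Choose a unit vector $d\in V$ with $\|d_L\|^2=\lambda_L$. Then $\|d_L\|>(1+\delta)\|d_K\|$ and $d_i^2/\lambda_L<2h$. A small perturbation of $d_L/\|d_L\|$ therefore gives a unit vector $g\in\R^L$ with
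\[
0<g_i^2\le2h,\qquad g^Td_L\ge(1+\delta)\|d_K\| .
\]
Put $y_K=0$ and $y_i=\nu/g_i$ for $i\in L$. For $z=X\beta$, the value $M(y-z)$ is a fixed positive multiple of
\begin{equation}\label{I}
I(z)=\int w^{\kappa-2}\,\Pi(wz_K)\prod_{i\in L}\Big\{\Big(1-\frac{g_iz_i}\nu\Big)^2+\frac{g_i^2}{\nu w^2}\Big\}^{-\nu/2}dw .
\end{equation}

First, we bound $I$ from above on the ellipsoid $\mathcal E=\{z\in V:\|z_K\|=s\}$. There, $|g_iz_i|/\nu\le\frac12$ by \eqref{z} and (3b). Hence, the product in \eqref{I} is at most $e^{2\|z_L\|}\,\Pi(g/(2w))$. Condition (3b) also allows two applications of \eqref{conc}, which give $\Pi(g/(2w))\le8w^2$ and $\Pi(wz_K)\le(1+sw^2)^{-s/2}$. Thus, on $\mathcal E$,
\begin{equation}\label{Iup}
I(z)\le8e^{2s/\sqrt\delta}\int w^\kappa(1+sw^2)^{-s/2}dw\le4\pi\,s^{-\kappa/2}e^{2s/\sqrt\delta}.
\end{equation}

Second, we bound $I$ from below at $z^*=Rd/\|d_K\|$, where $R=5s\delta^{-3/2}$. This point lies outside $\mathcal E$. It satisfies $g^Tz^*_L\ge(1+\delta)R$ and $\sum_L(g_iz_i^*)^2/(2\nu)\le hR^2/(\nu\delta)\le s$. Applying $\log t\le t-1$ to every factor in \eqref{I} gives
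\[
I(z^*)\ge e^{(1+\delta)R-s}\int w^{\kappa-2}\exp\Big(-\frac{R^2w^2}2-\frac1{2w^2}\Big)dw .
\]
With $w^2=e^t/R$, the last integral becomes
\[
R^{(1-\kappa)/2}\int_0^\infty\cosh\Big(\frac{(\kappa-1)t}2\Big)e^{-R\cosh t}dt\ \ge\ R^{-\kappa/2}e^{-R-1},
\]
where we retained only $t\le R^{-1/2}$ and used $\cosh t\le1+t^2$ there. Therefore,
\begin{equation}\label{Ilow}
I(z^*)\ge R^{-\kappa/2}e^{\delta R-s-1}.
\end{equation}
Put $x=\delta^{-1/2}\ge2$. The logarithm of the ratio of the bounds in \eqref{Ilow} and \eqref{Iup} is at least
\[
s\big\{3x-1-\tfrac12\log(5x^3)\big\}-1-\log(4\pi)\ \ge\ 3s-4\ >\ 0 .
\]
Hence, $\max_{\mathcal E}I<I(z^*)$.

We now find an ellipsoid that separates $0$ from $z^*$ and on which $I<\min\{I(0),I(z^*)\}$. If $I(0)\ge I(z^*)$, we take $\mathcal E$. Otherwise, $I(0)$ is finite, so $0<\kappa<1$ by Lemma 1(i). Then \eqref{cusp} and \eqref{z} show that $0$ is a strict local maximizer, and we take a small sphere around it. By continuity and compactness, the corresponding strict inequality for $M$ persists under small changes of $y$. An upper level set then contains $0$ and $z^*$ but does not meet the ellipsoid.
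\end{proof}

For a single observation, these theorems give the threshold that Hayashi (2020) obtained from the OLS residuals.

\begin{corollary}
Let $0<\delta\le\frac14$. There is $n_0(\delta)$ such that the following statements hold for every design with $n\ge n_0(\delta)$.

\textup{(i)} The model is always unimodal if $\gamma+1\ge(2+\delta)(n+1)h$. In particular, if $h\le\frac12-\delta$, it is always unimodal for every $\gamma\ge(1-\delta)n$.

\textup{(ii)} If $\frac12+\delta\le h_{ii}\le1-\delta$ for some $i$, the model fails to be always unimodal for every $\gamma$ with $(1-\delta^4/50)n\le\gamma<n$.
\end{corollary}

\begin{proof}
In (i), $\lambda((n+1)/\nu)\le(n+1)h/\nu\le1/(2+\delta)$ and $h/\nu\le1/(2n)$, so Theorem 2 applies for large $n$. In (ii), apply Theorem 3 with $L=\{i\}$. Here, $\kappa=n-\gamma\in(0,\delta^4n/50]$, so (3b) holds for large $n$.
\end{proof}

Thus, for fixed $p$ and large $n$, a design with $h\le\frac12-\delta$ allows the DoFs to be lowered into the range $\gamma<n-p-1$ without losing unimodality. For a design as in (ii), unimodality is lost as soon as $\gamma$ falls below $n$. For fixed DoFs, the condition takes the following form.

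\begin{corollary}
Consider a sequence of designs such that $\lambda(\alpha n)\to\Lambda(\alpha)$ for every $\alpha\in(0,1)$, where $\Lambda$ is an increasing bijection of $[0,1]$. Define $\alpha^*$ by $\Lambda(\alpha^*)=\frac12$, and put $\gamma^*=1/\alpha^*-1$. If $\gamma>\gamma^*$, the model is always unimodal for all large $n$. If $0<\gamma<\gamma^*$, the conclusion of Theorem 3 holds for all large $n$.
\end{corollary}

\begin{proof}
For each $\alpha>0$, eventually $h\le\lambda(\alpha n)$, so $h\to0$. As $\lambda$ is monotone and $\Lambda$ is continuous, $\lambda(m_n)\to\Lambda(1/\nu)$ whenever $m_n/n\to1/\nu$. If $\gamma>\gamma^*$, this limit is below $\frac12$, and Theorem 2 applies. If $\gamma<\gamma^*$, it lies in $(\frac12,1)$. In that case, let $l$ be the largest integer strictly below $(n+1)/\nu$, and let $L$ attain $\lambda(l)$. Then $0<\kappa\le\nu$, so $(\kappa+2)h/\nu\le3h\to0$, and Theorem 3 applies.
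\end{proof}

\subsection{Example}

Fix $p$. Suppose that the empirical distribution of the rows of $X$ converges weakly, together with its second moments, to the distribution of a random vector $x$. Suppose also that $x^Tb\ne0$ almost surely for each $b\ne0$. Then Corollary 2 applies with
\begin{equation}\label{Lam}
\Lambda(\alpha)=\max_{b:\ E(x^Tb)^2=1}\ \int_{1-\alpha}^1q_b(t)\,dt ,
\end{equation}
where $q_b$ is the quantile function of $(x^Tb)^2$. Indeed, the assumed convergence is convergence in the quadratic Wasserstein distance. The square root of the integral in \eqref{Lam} is Lipschitz in that distance, uniformly over bounded $b$. Thus, $\alpha^*$ is the smallest fraction of the population that carries half of $E(x^Tb)^2$ for some $b\ne0$.

\medskip\noindent\textbf{The location model}

Here, $x=1$ and $\Lambda(\alpha)=\alpha$. Hence, $\gamma^*=1$.

\medskip\noindent\textbf{An equally spaced covariate}

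Here, $x=(1,U)^T$ with $U$ uniform on $[-1,1]$. A constant requires the fraction $\frac12$, so by symmetry it remains to consider $U+c$ with $c\ge0$. The smallest set carrying half of $E(U+c)^2$ has the form $\{|U+c|>t\}$. For small $c$, it consists of two intervals, and its probability $1-\{(1+3c^2)/2\}^{1/3}$ decreases in $c$. For larger $c$, it is one interval, with probability
\[
\tfrac12\big\{1+c-(3c+c^3)^{1/3}\big\}.
\]
This expression is smallest when $3c^4+6c^2=1$, that is, when $c^2=2/\sqrt3-1$. At this value, $t=(1+c^2)^{1/2}>1-c$, so the set is indeed one interval. Therefore,
\[
\alpha^*=\tfrac12\Big\{1+\big(2/\sqrt3-1\big)^{1/2}-\big(2/\sqrt3\big)^{1/2}\Big\}\approx0.1594,\qquad\gamma^*\approx5.27 .
\]

\noindent\textbf{Normal covariates}

Let the rows be independent and identically distributed, with an intercept and $p-1\ge1$ nondegenerate jointly normal covariates. The convergence assumed above holds almost surely. The variable $(x^Tb)^2$ in \eqref{Lam} is either constant or distributed as $(Z+c)^2/(1+c^2)$, with $Z\sim N(0,1)$. The ratio of the latter density to that of $Z^2$ is proportional to $e^{-c^2t/2}\cosh\{c\sqrt{(1+c^2)t}\}$, which is log-concave in $t$. As both means equal one, the difference of the densities has the sign pattern $-,+,-$ when $c\ne0$. Thus, $Z^2$ is larger in the convex order, and $c=0$ attains the maximum in \eqref{Lam}. Because $E(Z^2;Z^2>t)=\Pr(\chi^2_3>t)$, we obtain
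\[
\alpha^*=\Pr\big\{\chi_1^2>\operatorname{median}(\chi_3^2)\big\}\approx0.1240,\qquad\gamma^*\approx7.06 .
\]
This value does not depend on the number of covariates.

\medskip\noindent\textit{Remark.}
Hayashi (2020) used 3 DoFs, and Gagnon and Hayashi (2023) recommended about 4. In large samples, both values guarantee convex HPD regions in the location model, but not in the other two designs. The smallest integer DoFs with this guarantee are 6 for an equally spaced covariate and 8 for normal covariates. These statements concern the worst responses and do not imply that multimodality is typical.

\section{Concluding remarks}

This study examined when no conflict among the responses can split the marginal posterior of the regression coefficients. Without a restriction on the design, the exact condition is $\gamma\ge n$. For designs with small leverages, the condition is that groups of $(n+1)/(\gamma+1)$ observations have leverage below $1/2$, and this constant is asymptotically sharp. Thus, the rejection of outliers bounds the DoFs from above, whereas unimodality bounds them from below through the hat matrix.

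The results have two limitations. First, $\varepsilon_0(\delta)$ was obtained by compactness and is not explicit. We do not know whether $\lambda((n+1)/(\gamma+1))\le1/2$ alone is sufficient for every $n$. Second, Theorem 2 concerns the whole vector $\beta$. Integration does not generally preserve quasi-concavity, so the posterior of a single coefficient requires further study when $p>1$.

\section*{Appendix A: Log-concave functions and Mills' ratio}

We use the following known results.

\medskip\noindent
(A1) (Pr\'ekopa, 1973.) If a random vector has a log-concave density, so does its image under a surjective linear map.

\medskip\noindent
(A2) (Ball, 1988.) Let $F:\R^k\to[0,\infty)$ be even and log-concave with $0<\int F<\infty$, and let $s\ge1$. Then $x\mapsto\{\int_0^\infty t^{s-1}F(tx)\,dt\}^{-1/s}$ is a norm on $\R^k$.

\medskip\noindent
(A3) (Brascamp and Lieb, 1976.) Consider a probability density on $\R$ proportional to $e^{-F}$, where $F$ is twice continuously differentiable and $F''>0$. Every continuously differentiable function $A$ with finite variance satisfies $\Var(A)\le E(A'^2/F'')$.

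\medskip\noindent
(A4) (Gordon, 1941.) For $B>0$, Mills' ratio $\mu=e^{B^2/2}\int_B^\infty e^{-t^2/2}dt$ satisfies $B\le1/\mu\le B+1/B$.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Andrade, J. A. A. and O'Hagan, A. (2011). Bayesian robustness modelling of location and scale parameters. \emph{Scand. J. Stat.} 38, 691--711.

Ball, K. (1988). Logarithmically concave functions and sections of convex sets in $\R^n$. \emph{Studia Math.} 88, 69--84.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.} 22, 366--389.

Copas, J. B. (1975). On the unimodality of the likelihood for the Cauchy distribution. \emph{Biometrika} 62, 701--704.

Crisp, A. (1994). \emph{On the existence and uniqueness of estimates in robust and heteroscedastic regression models}. PhD thesis, University College London.

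Dawid, A. P. (1973). Posterior expectations for large observations. \emph{Biometrika} 60, 664--667.

Fern\'andez, C. and Steel, M. F. J. (1999). Multivariate Student-$t$ regression models: Pitfalls and inference. \emph{Biometrika} 86, 153--167.

Gabrielsen, G. (1982). On the unimodality of the likelihood for the Cauchy distribution: Some comments. \emph{Biometrika} 69, 677--678.

Gagnon, P. and Hayashi, Y. (2023). Theoretical properties of Bayesian Student-$t$ linear regression. \emph{Statist. Probab. Lett.} 193, 109693.

Gordon, R. D. (1941). Values of Mills' ratio of area to bounding ordinate and of the normal probability integral for large values of the argument. \emph{Ann. Math. Statist.} 12, 364--366.

Hayashi, Y. (2020). Conditions for robustness and limitation on Bayesian Student-$t$ linear regression modeling. arXiv:2008.04522 (revised version).

Kent, J. T. and Tyler, D. E. (1991). Redescending M-estimates of multivariate location and scatter. \emph{Ann. Statist.} 19, 2102--2119.

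Lange, K. L., Little, R. J. A. and Taylor, J. M. G. (1989). Robust statistical modeling using the $t$ distribution. \emph{J. Amer. Statist. Assoc.} 84, 881--896.

Montanari, A. and Saeed, B. (2026). Topological trivialization in non-convex empirical risk minimization. arXiv:2602.14969.

Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34, 335--343.

Yu, Y. (2017). On normal variance-mean mixtures. \emph{Statist. Probab. Lett.} 121, 45--50.

}

\end{document}
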